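# A sharp threshold for error bounds in mixed set-valued vector inverse quasi-variational inequalities with linear criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

In a mixed set-valued vector inverse quasi-variational inequality, several criteria $Q_1,\dots,Q_m$ act on one shared selection $u\in F(x)$. We ask whether hypotheses that give an error bound for each criterion also give one for the vector problem. Let the criteria be matrices forming strongly monotone couples with a Lipschitz map $h$. Let $F$ have compact convex values, be $\vartheta$-Lipschitz, and be relaxed $\mu$-strongly monotone for each criterion, both relative to $h$. We find a threshold $\Theta\in(0,\infty]$ depending only on the matrices. If $\vartheta/\mu<\Theta$ and the constraint set moves slowly enough, the residual, regularized and D-gap functions give global error bounds. If $\vartheta/\mu>\Theta$ and some single-valued map has these constants, then any prescribed error bound fails for some $F$, even locally and without constraints. The threshold is infinite in dimension $n\le2$. For two criteria it is infinite exactly when $Q_1^{-1}Q_2$ satisfies a quadratic equation. For $n\ge2$ and linear $h$, error bounds can already fail with a single criterion, whenever that criterion is not affine.

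**MSC:** 49J40; 49J53; 47H04; 90C29

**Keywords:** Vector inverse quasi-variational inequality; Gap function; Error bound; Strongly monotone couple; Relaxed one-sided Lipschitz mapping; Minimal polynomial

## 1 Introduction

Gap functions bound the distance to the solution set of a variational inequality by a computable quantity. Solodov [1] obtained such bounds for generalized mixed variational inequalities. Aussel, Gupta and Mehra [2] treated inverse quasi-variational inequalities by means of strongly monotone couples. Li and Zou [3] added a convex term, using the generalized $f$-projection of Wu and Huang [4], and Wang, Chen and Chen [5] passed to several criteria. Chang et al. [6] then introduced a set-valued model in which all criteria are evaluated at the same point $u\in F(x)$.

The proof of the error bound in [6] applies the couple inequality to $\langle Q_i(u)-Q_i(\bar u),h(x)-h(\bar x)\rangle$, where $u\in F(x)$ and $\bar u\in F(\bar x)$. If this inequality is required on the whole graph of a Lipschitz map $F$, then $F$ is single-valued (Remark 2.3). A standard alternative is the relaxed one-sided Lipschitz condition of Donchev [7], which asks only that every $u$ have some suitable partner. Under this condition Beyn and Rieger [8] and Rieger and Weth [9] localized the solutions of a single inclusion $0\in F(x)$ in terms of its residual.

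For several criteria the usual tool is scalarization; see Lee et al. [10] and Charitha and Dutta [11]. It works for single-valued maps because strong monotonicity passes to convex combinations. In the model of [6], however, the partner of $u$ may depend on the criterion, while a solution has to use one selection for all of them. Does the vector problem still inherit the error bounds of its components? To our knowledge this question has not been considered.

We answer it for linear criteria. Section 3 defines the threshold $\Theta$ and proves existence and global error bounds below it, under a projection condition on the constraint set. In contrast to [6], the scalar problems need not have a common solution. Section 4 shows that the threshold is sharp in every class of maps that has a single-valued member. Section 5 determines when $\Theta=\infty$. For example, in $\mathbf R^3$ with $h=Q_1=I$ and a fixed constraint set, the error bounds are always inherited when $Q_2=\operatorname{diag}(1,2,2)$, and can be lost when $Q_2=\operatorname{diag}(1,2,3)$. Section 6 explains the restriction to linear criteria.

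## 2 Preliminaries

We write $\mathfrak H$ for the Hausdorff distance, $\mathbf B$ for the closed unit ball of $\mathbf R^n$, and $\Delta$ for the unit simplex of $\mathbf R^m$. Let $\Omega:\mathbf R^n\rightrightarrows\mathbf R^n$ have nonempty closed convex values, and let $F:\mathbf R^n\rightrightarrows\mathbf R^n$ have nonempty compact convex values. Let $f_1,\dots,f_m:\mathbf R^n\to\mathbf R$ be convex and let $h:\mathbf R^n\to\mathbf R^n$. Except in Section 6, $Q_1,\dots,Q_m$ are $n\times n$ matrices. This covers affine criteria, whose constant terms can be absorbed into the $f_i$. Put

$$Q_\lambda=\sum_i\lambda_iQ_i,\qquad f_\lambda=\sum_i\lambda_if_i\quad(\lambda\in\Delta),\qquad L=\max_i\|Q_i\|.$$

The problem is to find $\bar x$ and $\bar u\in F(\bar x)$ such that $h(\bar x)\in\Omega(\bar x)$ and

$$\big(\langle Q_i\bar u,y-h(\bar x)\rangle+f_i(y)-f_i(h(\bar x))\big)_{i=1}^m\notin-\operatorname{int}\mathbf R^m_+\qquad\forall y\in\Omega(\bar x).\tag{2.1}$$

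Let $S$ be the set of such $\bar x$. In [6] feasibility is printed as $\bar x\in\Omega(\bar x)$, but the proofs there use $h(\bar x)\in\Omega(\bar x)$.

**Special cases**

(i) For $m=1$, $Q_1=I$ and single-valued $F$, this is the problem of [3]. If also $f_1=0$, it is that of [2].

(ii) For $m=1$, $Q_1=h=I$, $f_1=0$ and $\Omega\equiv\mathbf R^n$, it is the inclusion $0\in F(x)$ of [8].

Throughout we keep the following hypothesis of [6].

**(H)** The map $h$ is $\ell$-Lipschitz, and each $(Q_i,h)$ is a strongly monotone couple: there is $\mu_i>0$ with $\langle Q_ix-Q_ix',h(x)-h(x')\rangle\ge\mu_i\|x-x'\|^2$ for all $x,x'$.

**Lemma 2.1** *The map $h$ is a bijection, and $\|h(x)-h(x')\|\ge\ell_0\|x-x'\|$ for some $\ell_0>0$. There is a matrix $A_0$ with $\langle Q_iA_0d,d\rangle>0$ for all $i$ and all $d\ne0$. In particular, every $Q_\lambda$ is invertible.*

*Proof* The lower bound follows from the Cauchy–Schwarz inequality. It shows that the range of $h$ is closed, and the range is open by invariance of domain. If $H$ is the derivative of $h$ at some point, then $\langle Q_id,Hd\rangle\ge\mu_i\|d\|^2$. Take $A_0=H^{-1}$. □

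**Definition 2.2** For $\vartheta,\mu>0$, the class $\mathcal F(\vartheta,\mu)$ consists of the maps $F$ with nonempty compact convex values such that, for all $x,x'$:

(F1) $\mathfrak H(F(x),F(x'))\le\vartheta\|h(x)-h(x')\|$;

(F2) for each $i$ and each $u\in F(x)$ there is $v\in F(x')$ with
$$\langle Q_iv-Q_iu,h(x')-h(x)\rangle\ge\mu\|h(x')-h(x)\|^2.$$

We call $F$ *admissible* if it belongs to some such class.

By Lemma 2.1, measuring increments through $h$ affects only the constants. For example, $F(x)=x+K$ is admissible for every nonempty compact convex $K$.

*Remark 2.3* Suppose the inequality in (F2) held for all $v\in F(x')$. Given $u,u'\in F(x)$, put $e=Q_1(u-u')$ and define $x_t$ by $h(x_t)=h(x)+te$. By (F1) there are $v_t\in F(x_t)$ with $v_t\to u'$ as $t\downarrow0$. Since $\langle Q_1(v_t-u),e\rangle\ge0$, we get $e=0$, so $F$ is single-valued. This phenomenon is classical; see Kenderov [12].

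For $\rho>0$, a convex function $f$ and a nonempty closed convex set $C$, the generalized projection $\Pi_C^{\rho f}z$ is the minimizer of $\|y-z\|^2+2\rho f(y)$ over $y\in C$ [4]. It is the unique $p\in C$ with

$$\langle p-z,y-p\rangle+\rho f(y)-\rho f(p)\ge0\qquad\forall y\in C.\tag{2.2}$$

If $p,p'$ are the projections of $z,z'$, adding two such inequalities gives

$$\langle(z-p)-(z'-p'),p-p'\rangle\ge0.\tag{2.3}$$

In particular, the projection is nonexpansive. Put

$$R_\rho(x,u,\lambda)=h(x)-\Pi^{\rho f_\lambda}_{\Omega(x)}[h(x)-\rho Q_\lambda u],$$

$$\Phi_\rho(x,u,\lambda)=\sup_{y\in\Omega(x)}\Big\{\langle Q_\lambda u,h(x)-y\rangle+f_\lambda(h(x))-f_\lambda(y)-\frac1{2\rho}\|h(x)-y\|^2\Big\}.$$

The residual, regularized and D-gap functions are

$$r_\rho(x)=\inf\|R_\rho\|,\qquad\phi_\rho(x)=\inf\Phi_\rho,\qquad G_{\alpha\beta}(x)=\inf(\Phi_\alpha-\Phi_\beta)\quad(\alpha>\beta>0),$$

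where the infima are over $(u,\lambda)\in F(x)\times\Delta$.

**Lemma 2.4** *The infimum defining $r_\rho(x)$ is attained, and $r_\rho(x)=0$ if and only if $x\in S$. Moreover,*

$$\phi_\rho(x)\ge\frac{r_\rho(x)^2}{2\rho}\ \text{ if }h(x)\in\Omega(x),\qquad\frac{\alpha-\beta}{2\alpha\beta}\,r_\beta^2\le G_{\alpha\beta}\le\frac{\alpha-\beta}{2\alpha\beta}\,r_\alpha^2,\tag{2.4}$$

*and $\phi_\rho$ and $G_{\alpha\beta}$ vanish on $S$.*

*Proof* For fixed $x$, the projections defining $R_\rho$ stay bounded, because the $f_i$ have affine minorants. Limits of minimizers are minimizers, so $R_\rho(x,\cdot,\cdot)$ is continuous on the compact set $F(x)\times\Delta$.

Finitely many real convex functions are nowhere simultaneously negative on a convex set exactly when some convex combination of them is nonnegative there [13, Theorem 21.1]. Hence $x\in S$ if and only if $h(x)\in\Omega(x)$ and, for some $(u,\lambda)$,
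$$\langle Q_\lambda u,y-h(x)\rangle+f_\lambda(y)-f_\lambda(h(x))\ge0\qquad\forall y\in\Omega(x).$$
By (2.2) this means $R_\rho(x,u,\lambda)=0$, and it implies $\Phi_\rho(x,u,\lambda)=0$.

For fixed $(u,\lambda)$, the inequalities (2.4) are the standard scalar estimates; see [6, (4.2) and (5.1)] with $m=1$. Now take infima. □

*Remark 2.5* The gap functions of [6] use only the vertices of $\Delta$, and then they need not vanish on $S$. Take $n=1$, $Q_1=Q_2=h=I$, $F(x)=\{x\}$, $\Omega\equiv\mathbf R$, $f_1=0$ and $f_2(y)=-y$. Then $S=[0,1]$, but the vertex residual vanishes only at $0$ and $1$. The vertex functions majorize ours, so the error bounds of Section 3 hold for them too.

Replacing $F,\Omega$ by $F\circ h^{-1},\Omega\circ h^{-1}$ turns (2.1) into the same problem with $h=I$ and solution set $h(S)$. This preserves the classes $\mathcal F(\vartheta,\mu)$ and the values of the gap functions. The proofs in Sections 3 and 4 use (H) only through Lemma 2.1, so in them we take $h=I$ and call the variable $y$.

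## 3 The error bounds below the threshold

**Definition 3.1** The *threshold* $\Theta=\Theta(Q_1,\dots,Q_m)$ is the infimum of $\|g\|$ over all $g\in\mathbf R^n$ for which there are a unit vector $w$ and $\lambda\in\Delta$ with

$$\langle g,Q_i^{-T}w\rangle\ge\|Q_i^{-T}w\|^2\quad(1\le i\le m),\qquad\langle g,Q_\lambda^{-T}w\rangle\le0.\tag{3.1}$$

If there is no such $g$, as happens for $m=1$, then $\Theta=\infty$.

The vectors $g$ will be gradients of support functions. Put $\sigma(y,w)=\max_{u\in F(y)}\langle u,w\rangle$ and, for unit $w$,

$$\Gamma(w)=\big\{g:\ \|g\|\le\vartheta,\ \ \langle g,Q_i^{-T}w\rangle\ge\mu\|Q_i^{-T}w\|^2\text{ for all }i\big\}.$$

**Lemma 3.2** *Let $h=I$, let $F$ be Lipschitz, let $Q$ be an invertible matrix and let $\nu>0$. The following are equivalent.*

(i) *For all $y,d$ and $u\in F(y)$ there is $v\in F(y+d)$ with $\langle Q(v-u),d\rangle\ge\nu\|d\|^2$.*

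(ii) *For every unit $w$, $\langle\nabla_y\sigma(y,w),Q^{-T}w\rangle\ge\nu\|Q^{-T}w\|^2$ for almost every $y$.*

*Consequently, $F\in\mathcal F(\vartheta,\mu)$ if and only if, for every unit $w$, $\nabla_y\sigma(y,w)\in\Gamma(w)$ almost everywhere.*

*Proof* Statement (i) says that $\sigma(y+d,Q^Td)-\sigma(y,Q^Td)\ge\nu\|d\|^2$. Every $d\neq0$ has the form $tQ^{-T}w$ with $t>0$ and $\|w\|=1$. So (i) is equivalent to
$$\sigma(y+tQ^{-T}w,w)-\sigma(y,w)\ge\nu t\|Q^{-T}w\|^2\qquad\text{for all such }y,t,w.$$
Differentiation gives (ii). For the converse, mollify $\sigma(\cdot,w)$, integrate along the segment and pass to the limit. The last assertion follows because the Hausdorff distance between compact convex sets is the uniform distance between their support functions on the unit sphere. □

The next lemma shows that, for a single criterion, one partner can satisfy both the Lipschitz and the monotonicity inequality.

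**Lemma 3.3** *Let $T:\mathbf R^n\rightrightarrows\mathbf R^n$ be $M$-Lipschitz with nonempty compact convex values. Suppose that $T$ satisfies Lemma 3.2(i) with $Q=I$ and $0<\nu\le M$. Then for all $y_0,d$ and $a_0\in T(y_0)$ there is $a\in T(y_0+d)$ with*

$$\|a-a_0\|\le M\|d\|,\qquad\langle a-a_0,d\rangle\ge\nu\|d\|^2.\tag{3.2}$$

*Proof* Let $d\ne0$ and $U=T(y_0+d)-a_0$, and let $\sigma_U$ be the support function of $U$. The set $U$ meets the ball $M\|d\|\mathbf B$. The support function of the intersection is the closure of the infimal convolution of the two support functions [13, Corollary 16.4.1]. Here the convolution is finite and convex, hence already closed. It therefore suffices to prove
$$\sigma_U(e)+M\|d\|\,\|d-e\|\ge\nu\|d\|^2\qquad\forall e\in\mathbf R^n.$$
For $e=0$ this follows from $M\ge\nu$. For $e\ne0$ put $t=\|d\|^2/\|e\|^2$. Use monotonicity from $y_0$ to $y_0+te$, and Lipschitz continuity from there to $y_0+d$. This gives
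$$\sigma_U(e)\ge\nu t\|e\|^2-M\|e\|\,\|d-te\|.$$
Now $t\|e\|^2=\|d\|^2$, and squaring shows that $\|e\|\,\|d-te\|=\|d\|\,\|d-e\|$. □

If $\mathcal F(\vartheta,\mu)$ is nonempty, define

$$\nu=\min\Big\{\frac{\langle g,Q_\lambda^{-T}w\rangle}{\|Q_\lambda^{-T}w\|^2}:\ \|w\|=1,\ \lambda\in\Delta,\ g\in\Gamma(w)\Big\},\qquad M=L\vartheta.\tag{3.3}$$

The minimum is over a nonempty compact set. Since $\|Q_\lambda^{-T}w\|\ge1/L$, we have $\nu\le M$.

**Theorem 3.4** *Let $F\in\mathcal F(\vartheta,\mu)$ with $\vartheta<\mu\Theta$. Then $\nu>0$. Suppose that $\rho>0$ and $\kappa\ge0$ satisfy $\kappa(1+\rho M)<\rho\nu$ and*

$$\big\|\Pi^{\rho f_\lambda}_{\Omega(x)}z-\Pi^{\rho f_\lambda}_{\Omega(x')}z\big\|\le\kappa\|h(x)-h(x')\|\qquad\forall x,x',z\in\mathbf R^n,\ \lambda\in\Delta.\tag{3.4}$$

*Then $S\ne\emptyset$ and, for all $x\in\mathbf R^n$,*

$$\operatorname{dist}(x,S)\le\frac C{\ell_0}\,r_\rho(x),\qquad C=\frac{1+\rho M}{\rho\nu-\kappa(1+\rho M)}.$$

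*Proof* If $\nu\le0$ and $g$ attains the minimum in (3.3), then $g/\mu$ satisfies (3.1). This gives $\Theta\le\vartheta/\mu$, a contradiction.

Fix $y_0$, and let $(u_0,\lambda)$ attain $r=r_\rho(y_0)$. Write $\Pi_y=\Pi^{\rho f_\lambda}_{\Omega(y)}$, $T=Q_\lambda F$ and $a_0=Q_\lambda u_0$. By Lemma 3.2 and (3.3), $T$ satisfies the hypotheses of Lemma 3.3.

Following an idea in [8, Lemma 2], we keep only the partners of $a_0$. Let $T_0(y)$ be the set of $a\in T(y)$ that satisfy (3.2) with $d=y-y_0$. The map $T_0$ has closed graph and nonempty compact convex values.

Choose $t>Cr$, put $B=y_0+t\mathbf B$, and let $P_B$ be the metric projection onto $B$. By (2.3) and (3.4), $\Pi_yz$ is jointly continuous in $(y,z)$. Kakutani's theorem gives a fixed point $(y,a)$ of
$$(y,a)\mapsto\{P_B\Pi_y(y-\rho a)\}\times T_0(y)$$
in $B\times(a_0+Mt\mathbf B)$. Put $d=y-y_0$. Then $\Pi_y(y-\rho a)=y+sd$ for some $s\ge0$, and we may take $s=0$ if $\|d\|<t$.

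Let $b=y_0-\Pi_y(y_0-\rho a_0)$. By (3.4), $\|b\|\le r+\kappa\|d\|$. Applying (2.3) to $\Pi_y$ at $y-\rho a$ and $y_0-\rho a_0$ gives
$$\langle\rho(a-a_0)+sd+b,\ (1+s)d+b\rangle\le0.$$
Here
$$\langle sd+b,(1+s)d+b\rangle=\|sd+b\|^2+s\|d\|^2+\langle b,d\rangle\ge-\|b\|\,\|d\|.$$
Together with (3.2), this yields
$$\rho\nu\|d\|^2\le(1+\rho M)\|d\|\,(r+\kappa\|d\|).$$
Thus $\|d\|\le Cr<t$, so $y=\Pi_y(y-\rho a)$ with $a\in Q_\lambda F(y)$. By Lemma 2.4, $y$ is a solution. Returning to the variable $x$ introduces the factor $1/\ell_0$. □

Combining Theorem 3.4 with (2.4) gives the other two bounds.

**Corollary 3.5** *Under the hypotheses of Theorem 3.4,*
$$\operatorname{dist}(x,S)\le\frac C{\ell_0}\sqrt{2\rho\,\phi_\rho(x)}\qquad\text{whenever }h(x)\in\Omega(x),$$
*and, for every $\alpha>\rho$ and every $x\in\mathbf R^n$,*
$$\operatorname{dist}(x,S)\le\frac C{\ell_0}\sqrt{\frac{2\alpha\rho}{\alpha-\rho}\,G_{\alpha\rho}(x)}.$$

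*Remark 3.6* Condition (3.4) is the projection condition of [6], imposed for all $z$ and all weights. It holds with $\kappa=0$ when $\Omega$ is constant. For $m=1$ and $h=I$ we have $\nu\ge\mu$, so $C$ is at most the constant of [6, Theorem 3.2].

*Remark 3.7* The threshold comes from the shared selection. If each criterion had its own $u_i\in F(x)$, the scalarized map would be the Minkowski sum $\sum_i\lambda_iQ_iF$. By (F2) this map satisfies Lemma 3.3 with $\nu=\mu$, and the proof above would apply for every $\vartheta$.

## 4 The failure of error bounds above the threshold

A *gauge* is a nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(t)\to0$ as $t\downarrow0$.

**Definition 4.1** Problem (2.1) with $\Omega\equiv\mathbf R^n$ is *$\omega$-degenerate* if there are points $x_j\notin S$, converging to an isolated solution, such that
$$\omega(\gamma(x_j))/\operatorname{dist}(x_j,S)\to0$$
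for each of $\gamma=r_\rho,\phi_\rho,G_{\alpha\beta}$ and all values of the parameters.

In that case no estimate $\operatorname{dist}(x,S)\le C\omega(\gamma(x))$ holds, even locally. A gauge equal to $1/\log(1/t)$ near $0$ excludes all Hölder bounds at once.

Given a gauge $\omega$ and $\eta\in(0,1]$, put
$$a(t)=\tfrac12\sup\{s\in[0,1]:\omega(\sqrt s)\le t^2\},\qquad\psi(y)=\eta\int_0^{\min\{\|y\|,1\}}a(t)\,dt.$$
The function $a$ is nondecreasing, and positive for $t>0$. Hence $\psi$ is $\eta$-Lipschitz and vanishes only at $0$. Since $\psi(y)\le a(\|y\|)$,

$$\omega\big(\sqrt{\psi(y)}\big)\le\|y\|^2.\tag{4.1}$$

When $\Omega\equiv\mathbf R^n$ and the $f_i$ are differentiable, $S$ is the zero set of
$$\mathcal E(x)=\min_{u\in F(x),\ \lambda\in\Delta}\|Q_\lambda u+\nabla f_\lambda(h(x))\|.$$

**Lemma 4.2** *Let $\Omega\equiv\mathbf R^n$ and let the $f_i$ be differentiable. Suppose that $h^{-1}(0)$ is an isolated solution and that, for some $\xi\ne0$, $\mathcal E(h^{-1}(s\xi))=O(\psi(s\xi))$ as $s\downarrow0$. Then (2.1) is $\omega$-degenerate.*

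*Proof* Convexity of $f_\lambda$ gives $\phi_\rho\le\rho\mathcal E^2/2$. By (2.4), each gap function $\gamma$ is $O(\psi(s\xi))$ at $x_s=h^{-1}(s\xi)$. For small $s$ we thus have $\gamma(x_s)\le\sqrt{\psi(s\xi)}$, and (4.1) gives $\omega(\gamma(x_s))\le s^2\|\xi\|^2$. On the other hand, $\operatorname{dist}(x_s,S)=\|x_s-h^{-1}(0)\|\ge s\|\xi\|/\ell$ for small $s$. □

**Theorem 4.3** *Suppose that $\vartheta>\mu\Theta$ and that $\mathcal F(\vartheta,\mu)$ contains a single-valued map. Then for every gauge $\omega$ there are $F\in\mathcal F(\vartheta,\mu)$ and convex quadratic functions $f_i$ such that (2.1), with $\Omega\equiv\mathbf R^n$, is $\omega$-degenerate.*

For fixed $\mu$, the second hypothesis holds for all large $\vartheta$, as a multiple of $A_0h$ shows. In the example constructed below, each of the $m$ scalar problems has a global Lipschitz error bound, by Theorem 3.4 with $m=1$ and $\kappa=0$.

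*Proof* Differentiating the single-valued map at one point gives a matrix $A$ with $\|A\|\le\vartheta$ and $\langle Q_iAz,z\rangle\ge\mu\|z\|^2$ for all $i$ and $z$. Taking $z=Q_i^{-T}e$, we get

$$A^Te\in\Gamma(e)\qquad\text{for every unit }e.\tag{4.2}$$

The set $F(y)$ will be a ball centred at $Ay$ with one vertex attached. The vertex will move correctly for every criterion and wrongly for one weighted combination.

*Step 1: the velocity of the vertex.* Since $\vartheta>\mu\Theta$, there are $g_0$, a unit vector $w$ and a weight $\lambda$ such that $\|g_0\|<\vartheta$ and $g_0/\mu$ satisfies (3.1). Put $d=Q_\lambda^{-T}w$ and $g=(1+\varepsilon)g_0-\varepsilon^2d$. For small $\varepsilon>0$,

$$\|g\|<\vartheta,\qquad\langle g,Q_i^{-T}w\rangle>\mu\|Q_i^{-T}w\|^2\ \text{ for all }i,\qquad\langle g,d\rangle<0.\tag{4.3}$$

Apply Carathéodory's theorem for cones to $w=\sum_i\lambda_iQ_i^Td$. After multiplying $d$ by a positive number, we obtain $w=Q_{\lambda^*}^Td$, where the support $J$ of $\lambda^*\in\Delta$ has at most $n$ elements.

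Put $q=Ad$ and $\theta_i=\langle Q_iq,d\rangle>0$. Then $\langle q,w\rangle=\sum_i\lambda_i^*\theta_i>0$. Define
$$k=\frac{g-A^Tw}{\langle q,w\rangle},\qquad V=A+qk^T.$$
Since $\langle A^Tw,d\rangle=\langle q,w\rangle$, we have $Vd=\frac{\langle g,d\rangle}{\langle q,w\rangle}\,q$. Therefore

$$\langle Q_iVd,d\rangle<0\qquad\text{for all }i.\tag{4.4}$$

*Step 2: the map $F$.* The inequalities (4.3) are strict, and $g=A^Tw+\langle q,w\rangle k$. So we can choose $\delta,\eta\in(0,1)$ such that, with $c=1+2\delta$,

$$A^Te+\langle q,e\rangle(k-\zeta)\in\Gamma(e)\qquad\text{if }\|e\|=1,\ \ \langle e,w\rangle\ge\frac{1-\delta}c,\ \ \|\zeta\|\le\eta.\tag{4.5}$$

Take $\psi$ as in (4.1) with this $\eta$. Let $\tau(y)$ be the point of $[-\delta/\|q\|,\delta/\|q\|]$ nearest to $\langle k,y\rangle-\psi(y)$, and put
$$F(y)=Ay+\operatorname{conv}\big(\mathbf B\cup\{cw+\tau(y)q\}\big).$$
This map is Lipschitz, and for unit $e$

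$$\sigma(y,e)=\langle Ay,e\rangle+\max\{1,\ c\langle w,e\rangle+\tau(y)\langle q,e\rangle\}.\tag{4.6}$$

If $\langle e,w\rangle<(1-\delta)/c$, the maximum equals $1$ for all $y$, so $\nabla_y\sigma=A^Te$. For the other $e$, the gradient is almost everywhere either $A^Te$ or $A^Te+\langle q,e\rangle(k-\nabla\psi(y))$. By (4.2), (4.5) and Lemma 3.2, $F\in\mathcal F(\vartheta,\mu)$.

Let $p(y)=Ay+cw+\tau(y)q$ be the vertex. By (4.6),

$$p(y)\text{ maximizes }\langle\cdot,e\rangle\text{ on }F(y)\qquad\text{if }\langle e,w\rangle\ge\frac{1+\delta}c\|e\|.\tag{4.7}$$

Since $1+\delta<c$, this covers a neighbourhood of $e=w$. For $y$ near $0$ the truncation in $\tau$ is inactive, and $p(y)=cw+Vy-\psi(y)q$.

*Step 3: the functions $f_i$.* For $1\le i\le m$ put
$$g_i=V^TQ_i^Td,\qquad C_i=-\frac{g_ig_i^T}{\langle g_i,d\rangle},\qquad W_i=Q_iV+C_i.$$
By (4.4), $C_i$ is positive semidefinite. Since $C_id=-g_i$, we have $W_i^Td=0$.

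As $|J|\le n$, there are affinely independent vectors $b_i\in d^\perp$, $i\in J$, with $\sum_{i\in J}\lambda_i^*b_i=0$. Put $b_i=-d$ for $i\notin J$. Then $\lambda^*$ is the only $\lambda\in\Delta$ with $\sum_i\lambda_ib_i=0$. Indeed, pairing with $d$ shows that such a $\lambda$ is supported in $J$, and affine independence then applies.

With $t>0$ to be chosen, define
$$f_i(y)=\tfrac12\langle C_iy,y\rangle+\langle tb_i-cQ_iw,y\rangle.$$
For $y$ near $0$,

$$Q_ip(y)+\nabla f_i(y)=W_iy-\psi(y)Q_iq+tb_i.\tag{4.8}$$

*Step 4: the origin is an isolated solution.* Averaging (4.8) at $y=0$ with the weights $\lambda^*$ shows that $0\in S$.

Let $y\in S$ with $\|y\|\le1$, so that $Q_\lambda u+\nabla f_\lambda(y)=0$ for some $u\in F(y)$ and $\lambda\in\Delta$. This equation bounds $t\|\sum_i\lambda_ib_i\|$ by a constant independent of $t,y,u,\lambda$. By compactness of $\Delta$, we can fix $t$ so large that every such $\lambda$ is close enough to $\lambda^*$ for (4.7) to apply to $e=Q_\lambda^Td$. If $y$ is also near $0$, then (4.8) gives
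$$0=\langle Q_\lambda u+\nabla f_\lambda(y),d\rangle\le\langle Q_\lambda p(y)+\nabla f_\lambda(y),d\rangle\le-\psi(y)\min_i\theta_i.$$
Here we used $W_i^Td=0$ and $\langle b_i,d\rangle\le0$. Hence $y=0$.

*Step 5: small residuals.* The matrix $W=\sum_i\lambda_i^*W_i$ satisfies $W^Td=0$, so $W\xi=0$ for some $\xi\ne0$. Averaging (4.8) at $y=s\xi$ with the weights $\lambda^*$ gives $\mathcal E(s\xi)\le\psi(s\xi)\|Q_{\lambda^*}q\|$ for small $s$. Lemma 4.2 now applies. □

## 5 The criteria with infinite threshold

We now determine the criteria for which the size of $\vartheta/\mu$ is irrelevant.

**Theorem 5.1** *The following are equivalent.*

(i) *For every admissible $F$, all convex $f_i$, every constant $\Omega$ and every $\rho>0$, there is $C$ with $\operatorname{dist}(x,S)\le Cr_\rho(x)$ on $\mathbf R^n$.*

(ii) $\Theta=\infty$.

(iii) *For all $g\in\mathbf R^n$ and $\lambda\in\Delta$, the vector $Q_\lambda^{-1}g$ is a nonnegative linear combination of $Q_1^{-1}g,\dots,Q_m^{-1}g$.*

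*Proof* Theorem 3.4 with $\kappa=0$ shows that (ii) implies (i). Theorem 4.3, with $\omega(t)=t$ and $\vartheta$ large, gives the converse.

By scaling in (3.1), $\Theta<\infty$ if and only if there are $g,w,\lambda$ with

$$\langle Q_i^{-1}g,w\rangle>0\ \text{ for all }i,\qquad\langle Q_\lambda^{-1}g,w\rangle\le0.\tag{5.1}$$

Such a $g$ is nonzero, so $Q_\lambda^{-1}g\ne0$, and (5.1) is incompatible with (iii).

Conversely, let (iii) fail at $(g,\lambda)$. Then $g\ne0$, and Farkas' lemma gives $w_1$ with $\langle Q_i^{-1}g,w_1\rangle\ge0>\langle Q_\lambda^{-1}g,w_1\rangle$ for all $i$. Put $w_0=A_0^{-T}g$ and $z_i=(Q_iA_0)^{-1}g$. Then $\langle Q_i^{-1}g,w_0\rangle=\langle z_i,Q_iA_0z_i\rangle>0$. So $w=w_1+\varepsilon w_0$ satisfies (5.1) for small $\varepsilon>0$. □

**Theorem 5.2**

(i) *If $n\le2$, then $\Theta=\infty$ for every $m$.*

(ii) *If $\Theta=\infty$, then the minimal polynomial of each $Q_i^{-1}Q_j$ has degree at most $m$.*

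(iii) *For $m=2$, $\Theta=\infty$ if and only if the minimal polynomial of $Q_1^{-1}Q_2$ has degree at most two.*

In particular, if $2\le m<n$, the threshold is finite in the generic case where $Q_1^{-1}Q_2$ has $n$ distinct complex eigenvalues.

*Proof* We use condition (iii) of Theorem 5.1.

(i) By Lemma 2.1, $\det Q_\lambda$ has constant sign on $\Delta$. This settles $n=1$. For $n=2$ the adjugate is a linear function of the matrix, so
$$Q_\lambda^{-1}=\sum_i\lambda_i\frac{\det Q_i}{\det Q_\lambda}\,Q_i^{-1}.$$

(ii) Put $N=Q_i^{-1}Q_j$, fix $z$, and let $g=Q_iz$. For all $s\ge0$, the vector $(I+sN)^{-1}z=(Q_i+sQ_j)^{-1}g$ lies in the span of $Q_1^{-1}g,\dots,Q_m^{-1}g$. So do its Taylor coefficients $(-N)^kz$ at $s=0$. Thus every cyclic subspace of $N$ has dimension at most $m$. The largest such dimension is the degree of the minimal polynomial.

(iii) Necessity follows from (ii). For sufficiency, let $N=Q_1^{-1}Q_2$ satisfy $(N-z_1I)(N-z_2I)=0$, where $z_1,z_2$ are eigenvalues of $N$. Since every $Q_\lambda$ is invertible, $N$ has no eigenvalue in $(-\infty,0]$. Hence $z_1,z_2$ are both positive or are nonreal conjugates. In either case $z_1z_2>0$ and $(1+sz_1)(1+sz_2)>0$ for $s\ge0$. From $N+z_1z_2N^{-1}=(z_1+z_2)I$ we obtain
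$$(I+sN)(I+sz_1z_2N^{-1})=(1+sz_1)(1+sz_2)I.$$
Therefore
$$(Q_1+sQ_2)^{-1}=\frac{Q_1^{-1}+sz_1z_2\,Q_2^{-1}}{(1+sz_1)(1+sz_2)},$$
which is a nonnegative combination of $Q_1^{-1}$ and $Q_2^{-1}$. □

For two nearby criteria, the size of the threshold is governed by the failure of the quadratic equation.

**Proposition 5.3** *Let the minimal polynomial of a matrix $N$ have degree at least three, and put*
$$D(N)=\sup_{\|w\|=1}\operatorname{dist}\big(N^2w,\operatorname{span}\{w,Nw\}\big)>0.$$
*Then $\varepsilon^2\,\Theta(I,I+\varepsilon N^T)\to4/D(N)$ as $\varepsilon\downarrow0$.*

*Proof* For $\lambda=(1-s,s)$ we have $\langle g,Q_\lambda^{-T}w\rangle=\pi(s)+O(\varepsilon^3\|g\|)$, uniformly in $s\in[0,1]$ and unit $w$, where
$$\pi(s)=\langle g,w\rangle-s\varepsilon\langle g,Nw\rangle+s^2\varepsilon^2\langle g,N^2w\rangle.$$

For the upper bound, fix $\eta>0$ and a unit $w$ with $w,Nw,N^2w$ linearly independent. Choose $g$ in their span with
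$$\langle g,w\rangle=1+\eta,\qquad\varepsilon\langle g,Nw\rangle=\varepsilon^2\langle g,N^2w\rangle=4+8\eta.$$
Then $\varepsilon^2\|g\|\to(4+8\eta)/\operatorname{dist}(N^2w,\operatorname{span}\{w,Nw\})$. Also $\pi(0)=\pi(1)=1+\eta$ and $\pi(1/2)=-\eta$, so (3.1) holds for small $\varepsilon$. Optimizing over $w$ and $\eta$ gives $\limsup\varepsilon^2\Theta\le4/D(N)$.

For the lower bound, take solutions $(g,w,s)$ of (3.1) along a sequence $\varepsilon\to0$, with $\varepsilon^2g\to\bar g$ and $w\to\bar w$. Then $\pi(0)\ge1$, $\pi(1)\ge1-o(1)$ and $\pi(s)\le o(1)$. The leading coefficient $c$ of $\pi$ is bounded. The identity
$$\pi(s)=(1-s)\pi(0)+s\pi(1)-cs(1-s)$$
gives $c\ge4-o(1)$. Moreover, $\pi$ attains its minimum in $[0,1]$, so $|\pi'(0)|\le2c$ and $\pi(0)\le c+o(1)$. Thus $\langle g,w\rangle$ and $\varepsilon\langle g,Nw\rangle$ are bounded. It follows that $\bar g$ is orthogonal to $\bar w$ and $N\bar w$, while $\langle\bar g,N^2\bar w\rangle\ge4$. Hence $\|\bar g\|\ge4/D(N)$. □

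*Example 5.4* Let $n=3$, $m=2$ and $h=Q_1=I$. For $Q_2=\operatorname{diag}(1,2,2)$, Theorem 5.2 gives $\Theta=\infty$.

For $Q_2=\operatorname{diag}(1,2,3)$, condition (3.1) holds with
$$w=\tfrac1{\sqrt3}(1,1,1),\qquad g=\tfrac1{\sqrt3}(14,-51,40),\qquad\lambda=(\tfrac12,\tfrac12),$$
so $\Theta<39$. Also $\|I-\tfrac32Q_\lambda^{-1}\|\le\tfrac12$ for all $\lambda$, so (3.1) implies $1\le\langle g,w-\tfrac32Q_\lambda^{-1}w\rangle\le\|g\|/2$. Thus $2\le\Theta<39$. The identity map belongs to $\mathcal F(\vartheta,1)$ for all $\vartheta\ge1$, so both sides of the threshold occur.

For $N=\operatorname{diag}(0,1,2)$ we have $D(N)=\tfrac12$. Indeed, the vector $((N-I)^2-\tfrac12I)w$ has norm $\tfrac12$ for every unit $w$, and it is orthogonal to $w$ and $Nw$ when $w=(\tfrac12,\tfrac1{\sqrt2},\tfrac12)$. Hence
$$\Theta\big(I,\operatorname{diag}(1,1+\varepsilon,1+2\varepsilon)\big)\sim8/\varepsilon^2.$$

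## 6 The case of one nonlinear criterion

In this section $m=1$ and $Q=Q_1$ is a Lipschitz map satisfying (H). We read $Q(u)$ for $Q_1u$ and $Q_\lambda u$ in the definitions. Lemmas 2.4 and 4.2 remain valid with the same proofs.

**Theorem 6.1** *Let $n\ge2$ and let $h$ be linear. If $Q$ is not affine, then for every gauge $\omega$ there are an admissible $F$ and a linear $f_1$ such that (2.1), with $\Omega\equiv\mathbf R^n$, is $\omega$-degenerate. Consequently, property (i) of Theorem 5.1 holds if and only if $Q$ is affine.*

*Proof* As in Lemma 2.1, $Q$ and $h$ are bi-Lipschitz bijections.

We first find a closed ball $B$ such that $Q(B)$ is not convex. Suppose there is none. Every segment is an intersection of closed balls and $Q$ is injective, so the image of a segment is convex. Being an arc, it is a segment. But a bijection of $\mathbf R^n$, $n\ge2$, that preserves collinearity is affine, by the fundamental theorem of affine geometry. This is a contradiction.

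The connected set $\operatorname{int}\operatorname{conv}Q(B)$ meets both $Q(B)$ and its complement. It therefore contains a point $Q(a)$ with $a\in\partial B$. This point is interior to the convex hull of finitely many points of $Q(B)$. By continuity there is $\varepsilon>0$ with

$$Q(x+z)\in\operatorname{conv}Q(x+B)\qquad\text{if }\|x\|\le\varepsilon,\ \|z-a\|\le\varepsilon.\tag{6.1}$$

Since $B$ is strictly convex, there is $\delta\in(0,\varepsilon]$ with

$$\operatorname{conv}(B\cup\{p\})\subset B\cup(a+\varepsilon\mathbf B)\qquad\text{if }\|p-a\|\le3\delta.\tag{6.2}$$

Let $w$ be the outer unit normal to $B$ at $a$, and put $a'=a+\delta w$. Take $\psi$ as in (4.1), with $\eta\ell\le1$. Let $\chi:\mathbf R^n\to[0,1]$ be Lipschitz, equal to $1$ near $0$ and to $0$ for $\|x\|\ge\delta$. Define
$$p(x)=a+\chi(x)\big(\delta w-x-\psi(h(x))w\big),\qquad F(x)=x+\operatorname{conv}(B\cup\{p(x)\}).$$
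Then $F$ is Lipschitz, $\|p(x)-a\|\le3\delta$, and $F(x)=x+B$ for $\|x\|\ge\delta$. By (6.1) and (6.2),
$$\operatorname{conv}Q(F(x))=\operatorname{conv}Q(x+B)\qquad\text{for all }x.$$

Condition (F2) compares the maxima of one linear functional on $Q(F(x))$ and $Q(F(x'))$, so it depends only on these convex hulls. It holds for $x\mapsto x+B$: apply (H) to the points $x+b$ and $x'+b$, and use the linearity of $h$. Hence $F$ is admissible.

Let $f_1(y)=-\langle Q(a'),y\rangle$. Then $x\in S$ if and only if $a'\in F(x)$. For small $x$, the point $x+p(x)=a'-\psi(h(x))w$ maximizes $\langle\cdot,w\rangle$ on $F(x)$. So $0$ is an isolated solution, and $\mathcal E(x)\le\operatorname{Lip}(Q)\,\psi(h(x))$ near $0$. Lemma 4.2 gives the first assertion. For affine $Q$, property (i) follows from Theorem 3.4. □

## 7 Concluding remarks

When linear criteria share one selection of a convex-valued map, the error bounds of the individual criteria need not pass to the vector problem. Under (H), they do pass when $\vartheta/\mu<\Theta$ and the projection condition of Theorem 3.4 holds. They can fail with any gauge when $\vartheta/\mu>\Theta$ and the class has a single-valued member. This failure first occurs in dimension three, and for two criteria it is absent exactly when $Q_1^{-1}Q_2$ satisfies a quadratic equation.

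We have not treated the borderline case $\vartheta=\mu\Theta$, classes above the threshold with no single-valued member, or families of several nonlinear criteria. We also do not claim that the restriction on $\kappa$ in Theorem 3.4 is optimal.
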